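# O(1/T) Time-Average Convergence in General-Sum Network Games: An Index Criterion for Matrix Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when alternating gradient descent can be tuned to converge in unconstrained general-sum network games. Consider a connected network in which every agent has at least three strategies. For almost every game with a unique Nash equilibrium, fixed positive-definite learning-rate matrices giving $O(1/T)$ time-average convergence exist if and only if one determinant is positive. On a non-bipartite network, where the algorithm duplicates the agents, this says only that the total number of strategies is even. Periodic nonnegative learning rates remove the determinant and dimension conditions once a single pair of strategies is adversarial.

We also treat probability vectors. In almost every bimatrix game with at least three actions per agent, optimistic gradient descent with randomly redrawn learning-rate matrices converges almost surely to a Nash equilibrium, from every start and without communication. All constants depend on the game, and we do not bound them.

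## 1 Introduction

We consider games on a graph $G$ in which agent $i$ solves

$$\max_{x_i\in\mathbb R^{S_i}}\Big\langle x_i,\ \sum_{j\sim i}A^{(ij)}x_j-b_i\Big\rangle .$$

No relation between $A^{(ij)}$ and $A^{(ji)}$ is assumed.

Bailey [3], building on [4], proved that alternating gradient descent has $O(1/T)$ time-average convergence to Nash equilibrium in *positive-negative definite* games. These are zero-sum network games in which each agent's payoff matrices have been multiplied by a positive-definite matrix. Recent work handles simplex constraints [20, 21] and other update rules [27], again for zero-sum games. Outside this setting, known guarantees for gradient methods include convergence under spectral assumptions on the payoffs [1] and convergence to either a Nash or a strong coarse correlated equilibrium [2].

Other work asks how the geometry of the learner affects stability. So and Ma [24] study equilibria that are stable for *every* block-diagonal positive-definite preconditioner. Hofbauer and Hopkins [17] answer the corresponding question for perturbed best responses. The effects of step sizes and of metrics are studied in [13] and [19]. Toonsi and Shamma [26] stabilize mixed equilibria by adding auxiliary control dynamics.

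Hofbauer [16] stated that, in generic two-player games, an equilibrium is stable under *some* myopic adjustment dynamic exactly when its index is $+1$. Necessity is in [8]. Du [9] proves sufficiency for symmetric games, using a matrix gain that need not be symmetric.

### 1.1 Our Motivations

The analysis in [3] permits a positive-definite matrix in place of each learning rate, and gives every agent a duplicate with a learning rate of its own. There, these freedoms serve to reduce many agents to two. We ask how far they can take the algorithm beyond zero-sum games.

Two questions follow. Which general-sum network games can be solved with the right learning rates? Can agents find such rates without sharing their payoffs, including when they play probability vectors?

### 1.2 Our Contributions

Our main result, Theorem 4.1, answers the first question for almost every game with a unique equilibrium, on every connected network with all $S_i\ge3$. Fixed learning-rate matrices can give $O(1/T)$ time-average convergence exactly when a sign, which we call the index, is $+1$. Otherwise every choice diverges exponentially from almost every start. For example, almost every general-sum game on the complete network of ten agents with five strategies each can be solved.

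For two agents we obtain a criterion without any genericity assumption (Theorem 3.2). That case is a reformulation of a matrix theorem of Ballantine [5]. Networks need a new argument because the learning rates must be block diagonal. We combine the separation of scales of Fisher and Fuller [10] with a combinatorial lemma that orders the strategies along the network.

The index obstructs only fixed rates. Periodic nonnegative diagonal rates solve almost every game with a unique equilibrium and at least one adversarial pair of strategies, whatever its index and dimensions (Theorem 4.6).

The rates in these theorems depend on the payoff matrices. Those of Theorem 4.1 can be found by random restarts, using a public one-bit signal (Corollary 4.5).

With probability vectors and two agents, no signal is needed (Theorem 5.3). Each agent runs optimistic gradient descent and redraws its matrix with a probability determined by its current regret. In almost every bimatrix game with at least three actions per agent, play converges almost surely to a Nash equilibrium. Switching in response to regret comes from [14], and random search for equilibria from regret testing [11, 12]. Regret testing jumps to random strategies, whereas our agents only take gradient steps. The rule is random and has memory, so the impossibility theorem of [15] does not apply. We claim no polynomial running time, which would be implausible in view of [6].

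## 2 Preliminaries

Throughout, $G$ is connected and $n=\sum_iS_i$. Let $\bar A$ be the $n\times n$ matrix with blocks $A^{(ij)}$ on the edges of $G$ and zeros elsewhere. Nash equilibria are the solutions of $\bar Ax=b$. In Sections 3 and 4 we assume that $\bar A$ is invertible, so the equilibrium is unique.

"Almost every game" refers to Lebesgue measure on the entries of the payoff matrices. Positive-definite matrices are symmetric.

### 2.1 Alternating Gradient Descent on a Network

We arrange the agents on the two sides of a connected bipartite graph $H$.

- If $G$ is bipartite, then $H=G$. The vectors $x$ and $y$ collect the strategies of the two sides, and $A,B$ are the two off-diagonal blocks of $\bar A$.
- Otherwise we duplicate the agents as in [3]. Agent $i$ plays $x_i$ against the duplicates of its neighbors, and its duplicate plays $y_i$ against the originals. Then $H$ is the bipartite double cover of $G$, and $A=B=\bar A$.

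On a bipartite graph, duplication would only produce two independent copies of the first system.

In both cases $A$ and $B$ are invertible $m\times m$ matrices. For the analysis we translate the equilibrium to the origin, which removes $b$. The algorithm becomes

$$x^{t+1}=x^t+PAy^t,\qquad y^{t+1}=y^t+QBx^{t+1}. \tag{AltGD}$$

The *learning rates* $P$ and $Q$ are block diagonal, with one positive-definite block for each vertex of $H$. Thus each agent uses only its own gradient.

**Definition 2.1.** The *index* of the game is $\operatorname{sign}\det(-AB)$.

The index equals $\operatorname{sign}\det\bar A$ if $G$ is bipartite, and $(-1)^n$ otherwise.

## 3 Alternating Gradient Descent in 2-Agent General-Sum Games

We start with a standard spectral test, valid on every network.

**Proposition 3.1.** *Let $P,Q$ be invertible and put $K=PAQB$.*

1. *If $K$ has $m$ distinct eigenvalues in $(-4,0)$, then every orbit of AltGD is bounded and recurrent, and its time average is within $O(1/T)$ of the equilibrium.*
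2. *If $K$ has an eigenvalue outside $[-4,0]$, then the time average diverges exponentially from almost every initial condition.*

*Proof.* Let $M$ be the linear map given by one round. Eliminating $y$ gives
$$x^{t+2}-2x^{t+1}+x^t=Kx^{t+1}.$$
So the eigenvalues of $M$ are the solutions of $\mu+\mu^{-1}=2+\lambda$, with $\lambda$ an eigenvalue of $K$.

In case 1 they are distinct, have modulus one, and differ from $1$. This gives boundedness and recurrence. It also shows that $\sum_{t<T}M^t=(I-M)^{-1}(I-M^T)$ is bounded in $T$.

In case 2 some $|\mu|>1$. Apply a corresponding left eigenvector to $\sum_{t<T}(x^t,y^t)$. The result grows exponentially unless the initial condition lies in a proper subspace. ∎

We call positive-definite rates *stabilizing* if case 1 holds. This condition is open, and it is preserved when the rates are scaled down. If $K$ has distinct negative eigenvalues, then scaling down makes the rates stabilizing.

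If the index is $-1$, then $\det(-K)<0$ for all positive-definite rates. So $K$ has a positive eigenvalue, and case 2 holds.

**Theorem 3.2.** *A 2-agent game with $A,B$ invertible has stabilizing rates if and only if its index is $+1$ and $B$ is not a positive multiple of $A^\top$. In every other case, all rates give divergence from almost every initial condition.*

*Proof.* Index $-1$ was treated above. If $B=cA^\top$ with $c>0$, then $K=cP(AQA^\top)$ has positive eigenvalues.

For the converse, put $C=-A^{-\top}B$, so that $\det C>0$. If $C=cI$, then $c>0$. Taking $Q=(A^\top A)^{-1}$ gives $K=-cP$, and any small $P$ with distinct eigenvalues works.

If $C$ is not scalar, we use Sourour's theorem [25]. It states that a nonscalar invertible real matrix is a product of two real matrices with any prescribed real eigenvalues whose total product is its determinant. Write $C=C_1C_2$, where each factor has distinct positive eigenvalues. Then
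$$C_1^{-1}=V\Lambda V^{-1}=(VV^\top)(V^{-\top}\Lambda V^{-1})=:PR,$$
with $P$ and $R$ positive-definite. Taking $Q=A^{-1}RA^{-\top}$ gives $K=-C_2$. Now scale down. ∎

**Remark 3.3.** For stabilizing rates, write $-K=RR'$ with $R,R'$ positive-definite, and put $Z=R^{-1}PA$. Then $PA=RZ$ and $QB=-(Z^{-1}R'Z^{-\top})Z^\top$. So stabilizing rates turn the game between the two sides into a positive-negative definite game in the sense of [3].

## 4 Multiagent General-Sum Games

The matrices constructed in Theorem 3.2 are dense. On a network they would require agents to pool their gradients. We now show that generically no pooling is needed.

**Theorem 4.1.** *Let $G$ be connected, with $S_i\ge3$ for all $i$. For almost every game on $G$ with $\bar A$ invertible, the following hold.*

1. *If the index is $+1$, there is a nonempty open set of block-diagonal stabilizing rates. For these rates, for every $b$ and every initial condition, AltGD has bounded recurrent orbits and $O(1/T)$ time-average convergence to the Nash equilibrium.*
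2. *If the index is $-1$, then for every choice of rates the time average diverges exponentially from almost every initial condition.*

Part 2 is already proved. Part 1 requires two lemmas.

### 4.1 Separating the Time Scales

The first lemma is a two-sided form of the argument in [10].

**Lemma 4.2.** *Let $A',B'$ be $m\times m$ matrices with leading principal minors $\alpha_k,\beta_k$. Suppose $(-1)^k\alpha_k\beta_k>0$ for all $k$, and put $D=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$. For small $\varepsilon>0$, the matrix $DA'DB'$ has $m$ distinct eigenvalues in $(-4,0)$.*

*Proof.* By the Cauchy–Binet formula, the $k$th elementary symmetric function of the eigenvalues of $-DA'DB'$ is
$$e_k=(-1)^k\sum_{|I|=|J|=k}\varepsilon^{\sum I+\sum J}\det A'_{IJ}\det B'_{JI}=\varepsilon^{k(k+1)}\big((-1)^k\alpha_k\beta_k+O(\varepsilon)\big).$$

Evaluate the characteristic polynomial $\sum_k(-1)^ke_k\lambda^{m-k}$ at $\lambda=\varepsilon^{2j+1}$, for $j=0,\dots,m$. The exponent of $\varepsilon$ in the $k$th term is $(k-j)^2$ plus a quantity independent of $k$. So the term $k=j$ dominates, and the value has sign $(-1)^j$. Hence there are $m$ distinct roots in $(0,\varepsilon)$. ∎

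### 4.2 Ordering the Strategies

We will choose one direction on each side at a time. To control the sign of the next pair of minors, one of the two agents involved needs a spare dimension. The following lemma schedules the choices so that this holds until the last step.

Call a vector indexed by the vertices of $H$ *realizable* if it is the vector of weighted degrees of some nonnegative integer weighting of the edges.

**Lemma 4.3.** *Let $H$ be connected and bipartite, and let $S$ be realizable with all entries at least $3$. There are realizable vectors $0=d^0,d^1,\dots,d^m=S$ such that:*

1. *$d^k$ is obtained from $d^{k-1}$ by adding one at a left vertex $i_k$ and at a right vertex $j_k$;*
2. *for every $k<m$, either $d^k(i_k)<S_{i_k}$ or $d^k(j_k)<S_{j_k}$.*

The proof is in Appendix A.

### 4.3 Choosing the Bases

*Proof of Theorem 4.1, part 1.* Some permutation contributes a nonzero term to $\det A$. Counting its entries in each block shows that $S$ is realizable. Fix a sequence from Lemma 4.3, depending only on $G$ and $S$.

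We will choose $u_k\in\mathbb R^{S_{i_k}}$ and $v_k\in\mathbb R^{S_{j_k}}$, padded with zeros to length $m$. Write $U_k=[u_1\cdots u_k]$ and $V_k=[v_1\cdots v_k]$, and put
$$\alpha_k=\det(U_k^\top AV_k),\qquad \beta_k=\det(V_k^\top BU_k).$$

Let $k<m$, and suppose $d^k(i_k)<S_{i_k}$. The other case is symmetric. Both $\alpha_k$ and $\beta_k$ are linear in $u_k$.

*Claim.* For almost every game, these two linear functions are independent for a dense open set of choices of $u_1,\dots,u_{k-1},v_1,\dots,v_k$.

It suffices to show that
$$W=\alpha_k(u)\beta_k(u')-\alpha_k(u')\beta_k(u)$$
is a nonzero polynomial in the payoffs and the vectors.

Choose the $u_1,\dots,u_{k-1}$ to be distinct coordinate vectors, with index set $I$. Likewise choose $v_1,\dots,v_k$ with index set $J$. Agent $i_k$ has two coordinates $r,r'\notin I$, which we use for $u,u'$. Then
$$W=\det\bar A_{I+r,\,J}\,\det\bar A_{J,\,I+r'}-\det\bar A_{I+r',\,J}\,\det\bar A_{J,\,I+r}.$$

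Since $d^k$ is realizable, the rows and columns of each of these four minors can be matched along edges of $G$. So each minor is a nonzero polynomial in the payoffs. The first product is homogeneous in row $r$ of $\bar A$, of degree one more than the second. Hence the two products cannot cancel, which proves the claim.

Fix a game for which the claim holds at every $k<m$. We show by induction that the open set of choices satisfying
$$(-1)^l\alpha_l\beta_l>0\qquad\text{for all } l\le k$$
is nonempty. Given this for $k-1$, choose the earlier vectors in that open set and, together with $v_k$, in the dense set of the claim. By independence, $u_k$ can then be chosen to give $\alpha_k$ and $\beta_k$ any signs we wish.

At the last step, every agent has received exactly as many vectors as it has strategies. By openness we may therefore take $U=U_m$ and $V=V_m$ invertible. The remaining sign is supplied by the index:
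$$(-1)^m\alpha_m\beta_m=(\det U\det V)^2\det(-AB)>0.$$

Finally, set
$$P=\sum_k\varepsilon^ku_ku_k^\top=UDU^\top,\qquad Q=\sum_k\varepsilon^kv_kv_k^\top=VDV^\top.$$
These matrices are positive-definite. They are block diagonal because each vector belongs to a single agent. The matrix $PAQB$ is similar to $D(U^\top AV)D(V^\top BU)$, so Lemma 4.2 and Proposition 3.1 complete the proof. ∎

### 4.4 Two Necessary Ingredients

Some lower bound on the dimensions is needed. It also matters that an agent and its duplicate may use different rates. We do not know whether $S_i\ge2$ suffices in Theorem 4.1.

**Proposition 4.4.** *In each setting below, there is a nonempty open set of games in which every permitted choice of rates diverges from almost every initial condition.*

1. *$G$ is complete, $N\ge4$ is even, and all $S_i=1$.*
2. *$G$ is complete, $N\ge3$, all $S_i=d$, and we require $P=Q$.*

*Proof.* For 1, take $\bar A$ invertible with all off-diagonal entries positive. Then $K$ is nonnegative with positive trace, so it has a positive eigenvalue by the Perron–Frobenius theorem.

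For 2, take $\bar A$ near $(I_N-\mathbf 1\mathbf 1^\top)\otimes I_d$. The diagonal blocks of $\bar A^{-1}$ are near $\frac{N-2}{N-1}I_d$. Therefore $\operatorname{tr}(\bar A^{-1}P^{-1})>0$ for every block-diagonal positive-definite $P$. It follows that $P\bar A$ has an eigenvalue off the imaginary axis, so $K=(P\bar A)^2$ has one outside $(-\infty,0]$. ∎

### 4.5 Finding the Learning Rates

Because the stabilizing rates form an open set, they can be found by sampling. Run AltGD in epochs $k=1,2,\dots$, each starting from the same initial strategies. At the start of an epoch, every vertex of $H$ independently draws its block from a fixed distribution with full support on the positive-definite matrices. A vertex announces the end of epoch $k$ when the sum of its gradients during that epoch exceeds $k$ in norm.

**Corollary 4.5.** *In the setting of Theorem 4.1, part 1, there are almost surely finitely many epochs. The time average over all rounds is within $O(1/T)$ of the equilibrium, with a random constant.*

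*Proof.* The draw is stabilizing with positive probability, and then the sums of gradients are bounded. So, for large $k$, epoch $k$ lasts forever with probability bounded away from zero. Hence there is almost surely a last epoch. In that epoch the sums of gradients are bounded, which gives the rate because $A$ and $B$ are invertible. ∎

### 4.6 Periodic Learning Rates

Two strategies $r,c$ form an *adversarial pair* if $\bar A_{rc}\bar A_{cr}<0$. We show that one such pair lets the agents simulate negative learning rates throughout the network. Reversing a motion by means of recurrence is a classical idea in control theory [18].

**Theorem 4.6.** *Let $G$ be connected, with arbitrary $S_i\ge1$, and let $\delta>0$. For almost every game with $\bar A$ invertible and at least one adversarial pair, there is a periodic sequence of diagonal rates with entries in $[0,\delta]$ under which every orbit of AltGD is bounded and has $O(1/T)$ time-average convergence.*

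*Proof.* Let $X_r(s)$ be the map that adds $s(Ay)_r$ to $x_r$, and let $Y_c(s)$ add $s(Bx)_c$ to $y_c$. For $s\ge0$, each is a product of rounds with rates in $[0,\delta]$. Let $\mathcal S$ be the semigroup they generate. Call a coordinate *reversible* if its map belongs to $\mathcal S$ for all real $s$.

Suppose $A_{rc}B_{cr}\ne0$. Both maps fix every point with $(Ay)_r=(Bx)_c=0$. They also preserve the complementary $(x_r,y_c)$-plane. On this plane, $X_r(s)Y_c(s')$ has determinant $1$ and trace $2+ss'A_{rc}B_{cr}$. Therefore
$$ss'A_{rc}B_{cr}=-2\quad\Longrightarrow\quad \big(X_r(s)Y_c(s')\big)^4=I.$$
This identity expresses the inverse of either factor as a product of the two factors.

For an adversarial pair, the condition can be met with $s,s'>0$, where either one is prescribed. So both coordinates are reversible. For any other pair with $A_{rc}B_{cr}\ne0$, it can be met as soon as one of the two coordinates is reversible. Since $H$ is connected, all coordinates are reversible in almost every such game. Thus $\mathcal S$ contains every round of AltGD with real diagonal rates of arbitrary signs.

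Order the coordinates along a permutation contributing to $\det A$. For almost every game, all leading minors of $A$ and $B$ are then nonzero. Changing the signs of suitable rows of $A$ gives $(-1)^k\alpha_k\beta_k>0$ for all $k$. Lemma 4.2 therefore yields signed diagonal rates satisfying case 1 of Proposition 3.1.

Let $M\in\mathcal S$ be the resulting round. Write it as a product of $L$ permitted rounds, and repeat these periodically. The state at time $kL+j$ is $M_jM^k(x^0,y^0)$, where $M_0,\dots,M_{L-1}$ are fixed matrices. The powers of $M$ and their partial sums are bounded, which proves both claims. ∎

## 5 Games Using Probability Vectors

We now consider bimatrix games with payoffs $\langle x,Ay\rangle$ and $\langle y,Bx\rangle$, where $x\in\Delta_1\subset\mathbb R^{S_1}$ and $y\in\Delta_2\subset\mathbb R^{S_2}$ are probability vectors. The matrices need not be square. A gradient step with positive-definite rate $D$ is
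$$\pi_D(x,g)=\arg\max_{x'\in\Delta}\Big\{\langle x',g\rangle-\tfrac12\langle x'-x,\,D^{-1}(x'-x)\rangle\Big\}.$$
This map is continuous in $(D,x,g)$.

Projected AltGD uses the gradients $Ay^t$ and $Bx^{t+1}$. Optimistic gradient descent (OptGD) updates both agents simultaneously, using
$$g_1^t=A(2y^t-y^{t-1}),\qquad g_2^t=B(2x^t-x^{t-1}).$$

Let $z^*=(x^*,y^*)$ be an equilibrium. Let the columns of $E$ and $F$ be bases of the tangent spaces of the faces with the supports of $x^*$ and $y^*$. Put $\hat A=E^\top AF$ and $\hat B=F^\top BE$.

We call $z^*$ *regular* if the supports have equal size, all unused actions are strictly worse than the used ones, and $\hat A,\hat B$ are invertible. Its index is $\operatorname{sign}\det(-\hat A\hat B)$, or $+1$ if it is pure. This is Shapley's index, as one sees by making the payoffs positive and completing $E,F$ with $x^*,y^*$. Almost every game has finitely many equilibria, all regular, whose indices sum to $+1$ ([23]; see [9] for this sign convention).

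### 5.1 Fixed Learning Rates

Near a regular equilibrium the projection identifies the correct face. A similar observation underlies the local analysis in [20].

**Lemma 5.1.** *Let $z^*$ be regular. Uniformly for $D$ in a compact set of positive-definite matrices, if $(x,g)$ is close to $(x^*,Ay^*)$, then $\pi_D(x,g)$ has the same support as $x^*$. If also $x=x^*+E\xi$, then*
$$\pi_D(x,g)=x^*+E(\xi+PE^\top g),\qquad P=(E^\top D^{-1}E)^{-1}.$$

*Proof.* Maximize over the affine hull of the face. The maximizer $x^+$ is affine in $(x,g)$ and equals $x^*$ at $(x^*,Ay^*)$, so it stays in the relative interior of the face. The vector $g-D^{-1}(x^+-x)$ is constant on the support. It is also close to $Ay^*$, so it is smaller off the support. These are the optimality conditions on the whole simplex, and the formula follows from them. ∎

The map $D\mapsto P$ is continuous, homogeneous, and onto the positive-definite matrices. In face coordinates $w=(\xi,\zeta)$, projected AltGD is locally AltGD for $(\hat A,\hat B)$. Likewise OptGD is locally
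$$w^{t+1}=w^t+\Gamma(2w^t-w^{t-1}),\qquad \Gamma=\begin{pmatrix}0&P\hat A\\Q\hat B&0\end{pmatrix}. \tag{1}$$
Its characteristic roots solve $\mu^2-(1+2\lambda)\mu+\lambda=0$, with $\lambda$ an eigenvalue of $\Gamma$.

**Proposition 5.2.** *Let $z^*$ be regular and not pure. Suppose its index is $+1$ and $\hat B$ is not a positive multiple of $\hat A^\top$. Then there is an open set of rates $(D_1,D_2)$, containing arbitrarily small ones, such that from all nearby starts:*

- *projected AltGD has $O(1/T)$ time-average convergence to $z^*$;*
- *OptGD converges to $z^*$ geometrically.*

*Otherwise $z^*$ is unstable for both algorithms under all fixed rates.*

*Proof.* The claims about AltGD follow from Theorem 3.2 and Lemma 5.1.

For small stabilizing rates, the eigenvalues of $\Gamma$ are $i\omega$ with $0<|\omega|<1/2$. The roots of (1) then satisfy
$$|\mu|^2=\tfrac12\big(1\pm\sqrt{1-4\omega^2}\big)<1.$$
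In the excluded cases $\Gamma$ has an eigenvalue $\lambda>0$. The characteristic quadratic is then negative at $\mu=1$, so it has a root greater than $1$. ∎

Shapley's game [22], in which $A=I_3$ and $B$ is a cyclic permutation, gives an explicit example. In orthonormal face coordinates, $\hat A=I$ and $\hat B$ is a rotation by $120^\circ$. With scalar rates, $K$ has nonreal eigenvalues and projected AltGD is unstable.

Now take $D_1=\varepsilon\operatorname{diag}(25,25,1)$ and $D_2=\varepsilon I$. Then $P$ is proportional to $\operatorname{diag}(17,1)$, and $-K$ is a positive multiple of a matrix with trace $9$ and determinant $17$. Since $81>68$, these rates are stabilizing for small $\varepsilon$.

### 5.2 Global Convergence Without Communication

Let $\mathcal D=\{D:0\prec D\prec I\}$. Each agent has a fixed distribution with full support on $\mathcal D$, chosen without knowledge of the game. Define agent 1's predicted regret by
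$$r_1^t=\max_k(g_1^t)_k-\langle x^t,g_1^t\rangle,$$
and define $r_2^t$ in the same way.

> **Algorithm RedrawGD.** Start from any $z^0=z^{-1}$ and any $D_1,D_2\in\mathcal D$. In round $t$:
>
> 1. Each agent $i$ independently replaces $D_i$ by a fresh sample, with probability $h_i^t=\min\{1/2,\ \|D_i^{-1}\|\,r_i^t\}$.
> 2. Set $x^{t+1}=\pi_{D_1}(x^t,g_1^t)$ and $y^{t+1}=\pi_{D_2}(y^t,g_2^t)$.

**Theorem 5.3.** *For almost every bimatrix game with $S_1,S_2\ge3$, and from every initial condition, RedrawGD almost surely makes finitely many redraws and converges geometrically to a Nash equilibrium. In particular, it has bounded regret and $O(1/T)$ time-average convergence. The limit and the constants are random.*

Call $s=(z^t,z^{t-1})$ a *position*. Let $\mathcal R(s)$ be the closure of the set of positions reachable from $s$ by finitely many OptGD steps with freely chosen matrices in $\mathcal D$. By continuity, $s'\in\mathcal R(s)$ implies $\mathcal R(s')\subseteq\mathcal R(s)$.

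Comparing $x^{t+1}$ with $x^t$ in the definition of $\pi_D$ gives
$$\|x^{t+1}-x^t\|^2\le2\|D_1\|\,r_1^t. \tag{2}$$
Moreover, $x^{t+1}=x^t$ exactly when $r_1^t=0$. The same statements hold for agent 2.

**Lemma 5.4.** *In almost every game with $S_1,S_2\ge3$, the following holds whenever $z$ is not an equilibrium. The set $\mathcal R(z,z^-)$ contains either $(z^*,z^*)$ for a pure equilibrium $z^*$, or $(z',z')$ for every profile $z'$.*

The proof is in Appendix B.

*Proof of Theorem 5.3.* Fix a game for which Lemma 5.4 holds and whose equilibria are finite in number and regular. We may assume that $\hat B$ is not proportional to $\hat A^\top$ on any supports of size at least three. Supports of size two with index $+1$ have $\hat A\hat B<0$. So every equilibrium of index $+1$ is either pure or covered by the positive part of Proposition 5.2.

Between redraws the trajectory is deterministic. We will use the following fact repeatedly: independent coins with success probabilities at most $1/2$ and total at most $C$ all fail with probability at least $4^{-C}$.

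**Step 1: pure equilibria.** Let $z^*$ be pure. In a small product neighborhood of $(z^*,z^*)$, the equilibrium action leads all others in $g_1$ by some $\delta>0$. Hence $r_1\ge\delta\|x-x^*\|/2$.

The step lands exactly on $x^*$ if $\|D_1^{-1}\|\,\|x-x^*\|\le\delta/2$. If this inequality fails, then $h_1\ge\min\{1/2,\delta^2/4\}$. In a small enough neighborhood, any fresh matrix with $\|D_1^{-1}\|\le2$ lands on $x^*$.

The same holds for agent 2. So, whatever the current matrices, the next profile is $z^*$ with probability bounded away from zero. After that both predicted regrets vanish, and nothing changes again.

**Step 2: steering.** Let $\mathcal O'$ be an open set meeting $\mathcal R(s)$. We claim that there are a neighborhood $\mathcal O$ of $s$ and $p>0$ such that the algorithm reaches $\mathcal O'$ from $\mathcal O$ with probability at least $p$, whatever its current matrices.

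It suffices to follow one prescribed step. If $r_i(s)>0$, then near $s$ agent $i$ draws a matrix close to the prescribed one with probability bounded away from zero. If $r_i(s)=0$, the prescribed step leaves the agent in place. By (2), near $s$ it then moves little under every matrix in $\mathcal D$. This proves the claim.

**Step 3: convergence.** Let $\mathcal C$ be the event that $z^t$ converges to an equilibrium. Call a position *terminal* if its current profile is an equilibrium and $r_1=r_2=0$. We show that $\Pr(\mathcal C)$ is bounded below near each nonterminal position, uniformly in the matrices.

From a nonterminal position we can reach one whose profile is not an equilibrium. Indeed, if the profile is an equilibrium, a sufficiently small nonzero step leaves the finite set of equilibria. So Lemma 5.4 applies.

If we can approach a pure equilibrium, Steps 1 and 2 give the bound. Otherwise, take a non-pure equilibrium $z^*$ of index $+1$. Proposition 5.2 gives small open sets of matrices for which convergence is uniformly geometric near $(z^*,z^*)$. Steer close to a position $(z',z')$ in this neighborhood with $r_1,r_2>0$. With probability bounded below, both agents then draw matrices from those sets. The subsequent redraw probabilities have bounded sum. So, with probability bounded below, no further redraw occurs and $\mathcal C$ holds.

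Countably many of these neighborhoods cover the nonterminal positions. By Lévy's zero-one law, almost surely on the complement of $\mathcal C$, each is visited only finitely often. All limit points of the positions are then terminal. So $z^t$ approaches the finite set of equilibria, and its increments tend to zero by (2). This implies $\mathcal C$, so $\Pr(\mathcal C)=1$.

**Step 4: finitely many redraws.** If the limit is pure, Step 1 shows that it is almost surely reached exactly. So fix a non-pure equilibrium $z^*$, of either index.

The recurrence (1) has a root $\mu=e^{i\theta}$ only if $\Gamma$ has the eigenvalue
$$\frac{\mu(\mu-1)}{2\mu-1}=i\theta+\tfrac12\theta^2+O(\theta^3).$$
This curve passes through zero only at $\theta=0$, and near zero it meets each line through the origin only there. For $D_1=D_2=\varepsilon I$, the eigenvalues of $\Gamma$ are $\varepsilon$ times fixed nonzero numbers. They therefore miss the curve for small $\varepsilon$.

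Choose open sets $\mathcal U_1,\mathcal U_2$ with compact closures in $\mathcal D$, such that (1) has no root of modulus one on the product of the closures. Choose a neighborhood $\mathcal O$ of $(z^*,z^*)$ on which $r_i\le1/2$ and Lemma 5.1 applies to these sets. Below, $C$ denotes constants depending only on these choices.

Consider a stretch without redraws, at times $0,\dots,T$, during which the position stays in $\mathcal O$.

*(a) If $D_1\in\mathcal U_1$, then $\sum h_1^t\le C(1+\sum h_2^t)$, whatever $D_2$ is.*

After one step, $x^t$ lies in the face of $x^*$. Except at the ends of the stretch, Lemma 5.1 gives
$$h_1^t\le C\|E^\top g_1^t\|\le C\|\xi^{t+1}-\xi^t\|.$$
The coordinates of $y^t$ on the support of $y^*$ are bounded below. Since $\hat B$ is invertible,
$$\|2\xi^t-\xi^{t-1}\|\le C\|F^\top g_2^t\|\le Cr_2^t\le Ch_2^t.$$
Summing $2\|\xi^t\|\le\|\xi^{t-1}\|+Ch_2^t$ gives $\sum\|\xi^t\|\le C(1+\sum h_2^t)$, and (a) follows. The symmetric statement holds for agent 2.

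*(b) If $D_1\in\mathcal U_1$ and $D_2\in\mathcal U_2$, then $\sum(h_1^t+h_2^t)\le C$.*

After two steps the recurrence (1) applies. Split its state into stable and unstable components. The stable component decays geometrically forward in time, and the unstable component decays geometrically backward in time. Hence $\sum\|w^t\|$ is at most a constant times the sizes of the first and last states. These are bounded, which proves (b).

Now start anywhere in $\mathcal O$, and suppose a redraw occurs, say by agent 1. With fixed positive probability its new matrix lies in $\mathcal U_1$. Follow the resulting deterministic trajectory until $\sum h_2^t$ reaches $1$ or the position leaves $\mathcal O$, or forever if neither happens.

By (a), all of agent 1's coins on this stretch fail with probability bounded below. Independently, if $\sum h_2^t$ reaches $1$, one of agent 2's coins succeeds with probability at least $1-e^{-1}$. So, with probability bounded below, either there are no more redraws before leaving $\mathcal O$, or the next is made by agent 2 alone. In the latter case its new matrix lies in $\mathcal U_2$ with fixed positive probability. By (b), there are then no more redraws in $\mathcal O$ with probability bounded below.

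Thus there is $c>0$ such that, from any state in $\mathcal O$, three or more rounds with redraws occur before exit with probability at most $1-c$. By the strong Markov property, the number of redraws before exit is almost surely finite. Applying this at every starting time shows that convergence to $z^*$ almost surely involves only finitely many redraws.

After the last redraw, Lemma 5.1 shows that the trajectory eventually follows a fixed linear recurrence. A solution of such a recurrence that tends to zero does so geometrically. Therefore $\sum_t\|z^t-z^*\|<\infty$, which gives the regret and time-average bounds. ∎

## 6 Conclusion

For almost every network game with a unique equilibrium and at least three strategies per agent, the index decides whether alternating gradient descent can be tuned to converge with fixed rates. Periodic rates overcome even this obstruction when the game has an adversarial pair. In generic bimatrix games with at least three actions each, optimistic agents can find suitable rates independently.

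Our network construction uses widely separated time scales, and the searches may take a very long time. It remains open which games admit polynomially conditioned rates, and whether two strategies per agent suffice in Theorem 4.1.

## A Proof of Lemma 4.3

Take a weighting with degrees $S$. Alternately adding and subtracting around a cycle preserves the degrees, so we may assume that the positive edges form a forest. Call its components *clusters*.

Extend the forest to a spanning tree of $H$ and choose a root. The top vertex of every cluster other than the root's is joined to its parent by an edge of weight zero. Call such a vertex a *zero child*.

We build the sequence backward from $S$. A *move* alternately subtracts and adds one along a path of odd length, starting and ending with a subtraction, while keeping all weights nonnegative. It lowers only the degrees of the two endpoints, which lie on opposite sides. A vertex is *marked* once its degree has been lowered.

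Condition 2 of the lemma holds if every move after the first starts at a marked vertex. It suffices to mark all vertices in this way, since the remaining weight can then be removed one unit at a time.

**One cluster.** In this paragraph and the next, children are taken within the cluster. Suppose the child edges of $v$ have total weight at least $2$, and the subtree of $v$ is unchanged so far. The following procedure, $\mathrm{Arm}(v)$, ends with a positive edge from $v$ to a marked child.

1. Subtract one from a heaviest child edge $vc$. This marks $c$. If $vc$ is still positive, stop.
2. Otherwise $vc$ had weight one. So $v$ has a second child $c'$, and the child edges of $c$ have total weight $S_c-1\ge2$. Run $\mathrm{Arm}(c)$, obtaining a positive edge $cz$ with $z$ marked. Then move along $z,c,v,c'$. This marks $c'$ and restores the edge $vc$.

The *plan* of a cluster with top vertex $v$ is as follows. Run $\mathrm{Arm}(v)$. Then subtract one from the resulting positive edge, regarding this as a move from the marked child to $v$. The vertices reached so far form a subtree containing $v$. The edges leading from it to the rest of the cluster still have their original positive weights. Mark the remaining vertices from the top down, by subtracting one from each of their parent edges.

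Every vertex of the cluster is the final endpoint of exactly one move in this plan. Every move except the opening subtraction starts at the final endpoint of an earlier move.

**Joining the clusters.** Execute the plan of the root cluster, with the following recursive modification. Suppose a move is about to end at a vertex $z$ with zero children $y_1,\dots,y_r$, where $r\ge1$.

1. Extend the move by adding one to $zy_1$ and performing the opening subtraction in the plan of the cluster of $y_1$. The degrees of $z$ and $y_1$ do not change. Finish that plan, which marks $y_1$.
2. For $l=2,\dots,r$, start a move at $y_{l-1}$. Subtract one from $y_{l-1}z$, add one to $zy_l$, and perform the opening subtraction in the plan of the cluster of $y_l$. Finish that plan, which marks $y_l$.
3. Subtract one from $y_rz$. This move starts at the marked vertex $y_r$ and marks $z$.

Apply the same modification inside each plan that is invoked. The recursion terminates because it enters successively deeper clusters.

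The net effect on the edges of the cluster of $z$ is that of the original move, so its plan can continue. Every move except the very first starts at a marked vertex, and all vertices are eventually marked. ∎

## B Proof of Lemma 5.4

Let $\mathcal Z=\{z':(z',z')\in\mathcal R(z,z^-)\}$. This set is closed. By (2), a step with both matrices tending to zero acts as a pause, so $z\in\mathcal Z$.

**Better replies stay in $\mathcal Z$.** Suppose $(x,y)\in\mathcal Z$ and $\langle x'-x,Ay\rangle>0$. Put $g=Ay$ and $v=(x'-x)/k$. For large $k$ and small $\delta>0$, the matrix
$$D=\frac{vv^\top}{\langle v,g\rangle}+\delta\Big(I-\frac{gg^\top}{\|g\|^2}\Big)$$
belongs to $\mathcal D$ and satisfies $Dg=v$. Hence $\pi_D(x,g)=x+v$.

Let agent 2's matrix tend to zero during this step, and then pause. Repeating $k$ times shows that $(x',y)\in\mathcal Z$. If $x$ is not a best reply to $y$, closedness extends this to every $x'$ with the same payoff as $x$. The same holds for agent 2.

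**Either $\mathcal Z$ contains a pure equilibrium or it has interior.** Write $z=(x,y)$, and suppose without loss of generality that $x$ is not a best reply. Let $O$ be the set of strictly better replies to $y$.

Suppose $y$ is a best reply to every point of $O$. Take a pure best reply $x'\in O$ to $y$. Then $(x',y)\in\mathcal Z$ is an equilibrium, and it is pure by regularity.

Otherwise the set
$$\{(x',y'):x'\in O,\ \langle y'-y,Bx'\rangle>0\}$$
is nonempty, relatively open, and contained in $\mathcal Z$.

**If $\mathcal Z$ has interior, it contains every profile.** Let $E$ and $F$ now have two columns each, tangent to $\Delta_1$ and $\Delta_2$. Call $(E,F)$ *good* if $\hat A=E^\top AF$ and $\hat B=F^\top BE$ are invertible and $\hat B$ is not proportional to $\hat A^\top$. Since $S_1,S_2\ge3$, almost every game has a good pair. Good pairs are then dense, because failure is an algebraic condition.

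Fix a fully mixed interior point $z_0$ of $\mathcal Z$ and a good pair. Let $\Omega$ be the set of fully mixed profiles in
$$z_0+(\operatorname{range}E\times\operatorname{range}F).$$
We prove that $\Omega\subseteq\mathcal Z$. This suffices, since the first columns of a good pair can approximate the displacements from $z_0$ to any fully mixed profile, and $\mathcal Z$ is closed.

Choose affine coordinates $(\xi,\zeta)$ on this slice so that $E^\top Ay=\hat A\zeta$ and $F^\top Bx=\hat B\xi$. Let $J$ be rotation by a right angle, and consider the vector fields
$$e=(J\hat A\zeta,\,0),\qquad f=(0,\,J\hat B\xi).$$
Along an integral curve of either field, one agent moves and its payoff stays constant. If the curve is nonconstant, that agent is fully mixed and is not indifferent among its actions, so it is not playing a best reply. Hence, within $\Omega$, the set $\mathcal Z$ is invariant under both flows in both time directions.

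Use $\omega=J\hat A\zeta$ in place of $\zeta$. Then $e=(\omega,0)$ and $f=(0,C\xi)$, where
$$C=J\hat AJ\hat B=-(\det\hat A)\,\hat A^{-\top}\hat B$$
is invertible and nonscalar. Up to nonzero constants, the fields $e$, $[e,[e,f]]$, $f$, $[f,[e,f]]$, $[e,f]$ and $[f,[e,[e,f]]]$ are
$$(\omega,0),\quad(C\omega,0),\quad(0,C\xi),\quad(0,C^2\xi),\quad(C\xi,-C\omega),\quad(C^2\xi,-C^2\omega).$$

These span $\mathbb R^4$ whenever $\xi,C\xi$ are independent or $\omega,C\omega$ are independent. The remaining points lie in finitely many subspaces of codimension at least two. Removing those subspaces from the convex open set $\Omega$ leaves a connected, dense, open set $\Omega'$.

The Chow–Rashevskii theorem [7] states that if smooth vector fields and their iterated brackets span the tangent space at every point of a connected manifold, then any two points are joined by finitely many forward or backward integral curves of those fields. Since $\mathcal Z$ contains a neighborhood of $z_0$, it meets $\Omega'$. It therefore contains $\Omega'$, and by closedness it contains $\Omega$. ∎
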